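# Conditional Size of Cross-validation Tests for Test Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypothesis that one learning algorithm has no smaller $k$-fold test error than another is a random event. We ask how often a test rejects this hypothesis when it is true. For smooth learners near the null boundary, the answer depends on the sign of the covariance between a datapoint's loss and its influence on the test error. If the covariance is positive, the size of the standard cross-validation test tends to $0$. If it is negative, as it is for ridge regression in basic settings, the size tends to $1$, although the confidence interval is asymptotically exact. No other test avoids this failure: every test of size $\alpha$ has limiting power at most $\alpha+C\Delta$ against a fixed improvement $\Delta$. We determine the cost of two remedies, ignoring rare nulls and unbalancing the training sets, and give procedures that attain both bounds.

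## 1 Introduction

Cross-validation (CV) is routinely used to decide whether a learned rule beats a competitor or meets a tolerance. Bayle, Bayle, Janson and Mackey [4] gave this practice a rigorous basis. They proved that, for stable learners, the CV error $\hat R_n$ is asymptotically normal around the $k$-fold test error $R_n$, and they inverted the resulting interval to test $H_0:R_n\ge0$.

However, $R_n$ depends on the training data, so under one distribution $H_0$ is true for some samples and false for others. The central limit theorem bounds $\mathbb P(\text{reject and }H_0)$. The size reported in the experiments of [4, App. L.2] is $\mathbb P(\text{reject}\mid H_0)$, the fraction of non-improving fits that are certified as improvements. A hold-out test controls this fraction, because it is valid given the training set. For CV, the reported size sometimes exceeds the level when nulls are infrequent, which [4] associates with Monte Carlo error. Does the CV test control this size? Can any test?

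**Contributions.** In Sec. 2 we find the limiting size of the CV test. Size control depends on the sign of one covariance and can fail for perfectly stable learners. Sec. 3 contains the main result: when that sign is negative, every test that controls its size is nearly powerless, even at fixed alternatives and with the learner fully known. This holds for every number of folds. In Sec. 4 we construct a test that attains the detection boundary when rare nulls are exempted. We also find the smallest variance of a confidence bound that is valid given the test error, for any arrangement of training sets. Sec. 5 verifies our conditions for regularized risk minimization.

**Related work.** The weak association between CV and the realized test error is well documented [2, 16]. The covariance that drives our results appears in variance formulas for CV around the *expected* test error [1, 12]. Known failures of the interval of [4] come from instability [3, 7], whereas here the interval is asymptotically exact. We know of no earlier analysis of size given the random null. Sec. 3.3 compares our results with earlier hardness theorems and with selective inference.

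**Notation.** We write $\Phi$ and $q_u$ for the standard normal distribution function and its $u$-quantile, and we fix $\alpha\in(0,1/2)$. We set $Pf=\int f\,dP$ and $\hat Pf=\frac1n\sum_{i=1}^nf(Z_i)$. UI stands for uniformly integrable.

## 2 The Size of the Cross-validation Test

Let $Z_0,Z_1,\dots,Z_n$ be i.i.d. from $P$. The number of folds $k\ge2$ divides $n$ and may grow with it. The training sets $B_1,\dots,B_k$ have size $m=n(1-1/k)$. The function $h_n(z,Z_B)$ is a difference of two losses, or one loss minus a tolerance. Define
$$\hat R_n=\frac1n\sum_{j=1}^k\sum_{i\notin B_j}h_n(Z_i,Z_{B_j}),\qquad R(B)=\int h_n(z,Z_B)\,dP(z),\qquad R_n=\frac1k\sum_{j=1}^kR(B_j).$$
We write $R_n(Q)$ when the integrals are taken under $Q$.

As in [4], let $\bar h_n(z)=\mathbb E\,h_n(z,Z_{1:m})$, $\sigma_n^2=\operatorname{Var}\bar h_n(Z_0)$ and $h_n'(z,Z_B)=h_n(z,Z_B)-R(B)$. The loss stability $\gamma_{loss}$ is the mean squared change in $h_n'$ when a randomly chosen training point is resampled. Given an estimate $\hat\sigma_n$ of $\sigma_n$, the *CV test* rejects when
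$$\hat R_n<-q_{1-\alpha}\,\hat\sigma_n/\sqrt n .$$

**Definition 1 (Size).** A test is a measurable function $\phi_n(Z_{1:n})\in[0,1]$. Its size at $P$ is $\mathbb E_P[\phi_n\mid R_n(P)\ge0]$, or $0$ if the conditioning event has probability zero.

### 2.1 Stability does not control the size

**Example 1 (A test that rejects exactly when the null is true).** Let $Y_i\sim\mathcal N(\mu,1)$, and compare the ridge estimates $(\bar Y_B+1)/2$ and $(\bar Y_B-1)/2$ under squared error. Then $h_n(y,Y_B)=\bar Y_B-2y$, so $\gamma_{loss}=0$ and $\sigma_n=2$. For every $k$,
$$R_n=\bar Y-2\mu,\qquad \hat R_n=-\bar Y .$$
With $\hat\sigma_n=2$, the CV interval has exact coverage for every $n$. Yet at $\mu=q_{1-\alpha}/\sqrt n$, the test rejects if and only if $\bar Y>2\mu$, that is, if and only if $R_n>0$. Its size is $1$, and it never rejects a false null.

The null in this example has probability $\alpha$. At $\alpha=0.05$, that is the frequency (25 of 500 replications) from which [4] reports sizes.

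### 2.2 Size at a fixed distribution

**Assumption 1 (Smooth learner).** The distribution $P$ is fixed, and
$$h_n(z,Z_{1:m})=\ell(z)+\frac1m\sum_{i=1}^m\chi(z,Z_i)+\varrho_n(z,Z_{1:m}).$$
Here $|h_n|,|\ell|,|\chi|\le M$ and $P\chi(z,\cdot)=0$ for all $z$. Moreover, $\sup_z|\varrho_n|\le V_n/n$ for some $V_n=V_n(Z_{1:m})$ with $\mathbb E\,e^{V_n/M}\le2$.

This gives $\gamma_{loss}=O(1/n^2)$, well within the requirement of [4]. Define
$$\Delta=-P\ell,\qquad \psi=\int\chi(z,\cdot)\,dP(z),\qquad \Gamma=\operatorname{Cov}_P(\ell,\psi).$$
Thus $\Delta$ is the limiting improvement and $\psi$ is the influence of a training point on the test error. The condition $\Gamma<0$ says that the learner benefits from training on high-loss points. An easy sample then improves the CV score while producing a worse rule.

**Theorem 1 (Zero–one law for the size).** *For all $M,c>0$ there is $\Delta_0>0$ with the following property. Suppose Assumption 1 holds, $0<\Delta\le\Delta_0$, and $\hat\sigma_n$ is bounded, as both estimators of [4] are. Then the size of the CV test at $P$ tends to $0$ if $\Gamma\ge c$ and to $1$ if $\Gamma\le-c$.*

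The proof is in App. A.

### 2.3 Size when the null is not rare

The null in Thm. 1 is exponentially unlikely. To treat nulls of non-vanishing probability, we let $P=P_n$ vary with $n$ and use a weaker condition. Put $g_n=(\bar h_n-P_n\bar h_n)/\sigma_n$.

**Assumption 2 (Asymptotically linear test error).** There are constants $\theta\in\mathbb R$, $\tau>0$, $\rho\in[-1,1]$ and functions $\psi_n$ with mean $0$ and variance $1$ such that:

1. $g_n(Z_0)^2$ and $\psi_n(Z_0)^2$ are UI, and $P_n[g_n\psi_n]\to\rho$;
2. $\epsilon_n^2:=\mathbb E[(h_n'(Z_0,Z_{1:m})/\sigma_n-g_n(Z_0))^2]\to0$;
3. $\frac{\sqrt n}{\sigma_n}R(1{:}m)-\theta-\tau\frac{\sqrt n}{m}\sum_{i=1}^m\psi_n(Z_i)\to0$ in $L^2$.

Condition 2 follows from $\gamma_{loss}=o(\sigma_n^2/n)$ [4, App. E]. A smooth learner with nondegenerate $\ell$ and $\psi$ satisfies Assumption 2 with $\rho=\operatorname{Corr}(\ell,\psi)$ and any $\theta$, once $h_n$ is shifted by suitable constants. Below, $(G,W)$ is a standard normal pair with correlation $\rho$.

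**Theorem 2 (Limiting size of the CV test).** *Suppose Assumption 2 holds, $\hat\sigma_n/\sigma_n\to1$ in probability, and either $k$ is bounded or $\gamma_{loss}=o(\sigma_n^2/n)$. Then $\mathbb P(H_0)\to\Phi(\theta/\tau)$, and the size of the CV test converges to*
$$\mathbb P\big(G+\theta+\tau W<-q_{1-\alpha}\ \big|\ \theta+\tau W\ge0\big).$$
*If $\rho\ge0$, this limit is at most $\alpha$ for every $\theta$. If $\rho<0$, it tends to $1$ as $\theta\to-\infty$.*

The proof is in App. B. Excess size at infrequent nulls can therefore be systematic. We have not determined whether it is so in the experiments of [4].

## 3 Limits on Every Test

### 3.1 Fixed alternatives

One might hope to restore the size with a larger critical value or a better statistic. The next result rules this out.

**Theorem 3 (No power at fixed alternatives).** *For all $M,c>0$ there is $C<\infty$ with the following property. Suppose Assumption 1 holds with $\Delta>0$ and $\Gamma\le-c$. If each test $\phi_n$ has size at most $\alpha$ at every distribution, then*
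$$\limsup_{n\to\infty}\mathbb E_P\,\phi_n\le\alpha+C\Delta .$$

Under $P$ we have $R_n\to-\Delta$, and $\hat R_n$ estimates this limit at the root-$n$ rate. Even so, for small $\Delta$, no amount of data lets a size-$\alpha$ test reject much more often than a coin with bias $\alpha$.

The single-split target behaves differently. Reject $R(B_1)\ge0$ when the validation error is below $-M\sqrt{2k\log(1/\alpha)/n}$. By Hoeffding's inequality this test has size at most $\alpha$ everywhere, and for fixed $k$ its power tends to $1$.

The proof of Thm. 3, in App. C, builds a path of distributions whose samples resemble samples from $P$ once their own nulls are conditioned on. Each conditioned law is confined to a thin layer of the sample space, and a mixture along the path fills in the layers. The only property of the folds that we use is that all points are trained on equally often. The theorem therefore also covers repeated CV and the $5\times2$ CV target of [4].

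### 3.2 Local alternatives

Thm. 3 uses size control at very unlikely nulls. We now require it only at nulls whose probability exceeds a floor $\pi$.

A *local perturbation* is a sequence $dQ_n=(1+s_n/\sqrt n)\,dP_n$, where $s_n$ is $ag_n+b\psi_n$ for constants $a,b$, truncated at $\pm n^{1/4}$ and recentred. Tests $\phi_n$ have *size $\alpha$ above $\pi$* if their size at $Q_n$ is at most $\alpha+o(1)$ for every local perturbation whose null probability has a limit greater than $\pi$.

**Theorem 4 (No power at local alternatives).** *Suppose Assumption 2 holds with $\rho<0$, and let $\phi_n$ have size $\alpha$ above $\pi\in[0,1/2]$. Then*
$$\limsup_{n\to\infty}\mathbb E_{P_n}\big[\phi_n\mathbf 1\{R_n<0\}\big]\le\alpha+\mathbb P\big(\theta+(\tau+\rho)W\le\rho\,q_{1-\pi}\big).$$
*For $\pi=0$ the bound is $\alpha$, whatever the value of $\theta$.*

*In Example 1 the bound is non-asymptotic. For every $n$ and $k$, a test with size at most $\alpha$ at all $\mu$ satisfies $\mathbb E_\mu[\phi_n\mathbf 1\{R_n<0\}]\le\alpha$ at all $\mu$.*

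The proof is in App. D. As $\pi\to0$, detection requires an improvement of at least $|\rho|q_{1-\pi}-O(1)\sim|\rho|\sqrt{2\log(1/\pi)}$ standard errors. Thm. 6 shows that $|\rho|q_{1-\pi}+O(1)$ suffices.

### 3.3 Comparison with prior work

Luo and Barber [11] prove that the expected test error is hard to test when the learner is an unrestricted black box. In Thms. 3 and 4 the learner is known and stable, and the target is the one that CV estimates accurately.

Our conclusions resemble the no-power theorem of Shah and Peters [14] for conditional independence. The idea that a conditioned sample looks like a tilted one is the Gibbs conditioning principle [5]. That principle describes a few coordinates at a time, whereas bounding every test requires the law of the whole sample.

Selective inference [8, 10, 13] conditions on an observed event that does not depend on $P$. Our event is unobserved and moves with $P$, and this movement drives both proofs. The remedy in Thm. 6(b) follows the data carving principle of [8]. Its dependence on unused data parallels the finding that unrandomized selective intervals can have infinite expected length [9].

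## 4 Confidence Bounds and Tests with Conditional Guarantees

We now allow any list of training sets $B_1,\dots,B_J$ of size $m$, chosen independently of the data and treated as fixed. The target is $R_n=\frac1J\sum_jR(B_j)$. Define the training weights and their *imbalance* by
$$w_i=\frac{n}{mJ}\sum_{j=1}^J\mathbf 1\{i\in B_j\},\qquad v_n=\frac1n\sum_{i=1}^n(w_i-1)^2,$$
and assume $v_n\to v$.

Call an upper bound $\hat R_n^+$ *conditionally valid* if
$$\liminf_n\mathbb P_{Q_n}\big(R_n(Q_n)\le\hat R_n^+\ \big|\ R_n(Q_n)\in I_n\big)\ge1-\alpha$$
for all local perturbations and all intervals $I_n$ for which the conditioning event has probability bounded away from $0$. Rejecting when $\hat R_n^+<0$ then gives a test of size $\alpha$ above $0$.

**Theorem 5 (Efficiency bound for conditional validity).** *Suppose Assumption 2 holds with $\rho\ne0$, and let $\eta=v/(v+\rho^2)$. Every conditionally valid bound satisfies, for all $x>0$,*
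$$\liminf_n\mathbb P_{P_n}\big(\hat R_n^+\ge R_n+x\sigma_n/\sqrt n\big)\ge\Phi\big(q_{1-\alpha}-x\sqrt\eta\big).$$

The proof is in App. E. No such bound beats a normal bound with variance $\sigma_n^2/(n\eta)$. For the designs compared in [4], this gives the following variance factors.

| Training sets | $v$ | $1/\eta$ |
|---|---|---|
| $k$-fold, leave-one-out, $5\times2$ | $0$ | $\infty$ |
| $J$ independent random splits | $\frac1{J(k-1)}$ | $1+J(k-1)\rho^2$ |
| One split | $\frac1{k-1}$ | $1+(k-1)\rho^2$ |

The ordinary hold-out bound has variance factor $k$. Equal training weights minimize the first-order variance of CV [12], but they are the worst choice for conditional validity.

To attain Thms. 4 and 5 we estimate $\rho$ from refits alone. Let $k$ be fixed and let $N=N_n\to\infty$ at any rate.

1. Run $k$-fold CV on a fresh, uniformly random partition. Let $\tilde\ell_i$ be the loss of point $i$ minus the average loss in its fold, and set $\hat\sigma_n^2=\frac1n\sum_i\tilde\ell_i^2$.
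2. For a training set $B$, define
$$d(B)=\frac kn\sum_{i\notin B}\tilde\ell_i,\qquad A(B)=\frac kn\sum_{i\notin B}h_n(Z_i,Z_B)-d(B).$$
3. Draw independent, uniformly random training sets $S_1,\dots,S_N$. Let $\hat\rho$ be minus the sample correlation of the pairs $(A(S_l),d(S_l))$. Let $\bar A$ and $\hat s$ be the sample mean and standard deviation of the $A(S_l)$.

For $\pi\in(0,1/2]$, let $c_\pi(\rho)$ solve $\mathbb P(G<-c\mid W\ge q_{1-\pi})=\alpha$ at correlation $\min(\rho,0)$.

**Theorem 6 (Procedures attaining the bounds).** *Under Assumption 2 with $k$ fixed, $\hat\rho\to\rho$ and $\hat\sigma_n/\sigma_n\to1$ in probability. Moreover:*

*(a) For the $k$-fold target, the test that rejects when $\hat R_n<-c_\pi(\hat\rho)\hat\sigma_n/\sqrt n$ has size $\alpha$ above $\pi$. Its rejection probability tends to $\mathbb P(G+\theta+\tau W<-c_\pi(\rho))$. Here $c_\pi(\rho)=q_{1-\alpha}$ for $\rho\ge0$, and $c_\pi(\rho)\le|\rho|q_{1-\pi}+2q_{1-\alpha/3}$ for $\rho<0$.*

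*(b) If $v>0$ and $\hat A=\frac1J\sum_jA(B_j)$, then*
$$\hat R_n^+=\hat A+\frac{\hat\sigma_n}{\sqrt n}\left(q_{1-\alpha}\sqrt{1+\frac{\hat\rho^2}{v_n}}-\frac{\hat\rho}{v_n}\cdot\frac{\hat A-\bar A}{\hat s\sqrt{k-1}}\right)$$
*is conditionally valid and attains equality in Thm. 5 for every $x$.*

The proof is in App. F.

## 5 Examples

Let $L(z,\beta)$ be convex and three times continuously differentiable in $\beta\in\mathbb R^d$. Suppose $L$ and these derivatives are bounded, uniformly in $z$, on bounded sets of $\beta$. Write $\mathcal R(\beta)$ and $\mathcal V(\beta)$ for the mean and variance of $L(Z_0,\beta)$.

Fix $\lambda>0$, and let $\hat\beta$ minimize the average training loss plus $\lambda\|\beta\|^2$. Let $\beta_*$ minimize $\mathcal R(\beta)+\lambda\|\beta\|^2$, and let $H$ be the Hessian of this objective. The Hessian and all gradients are evaluated at $\beta_*$.

**Proposition 1 (Regularized risk minimization is smooth).** *For any bounded $\ell_0$, the function $h_n=L(z,\hat\beta)-\ell_0(z)$ satisfies Assumption 1, as does the difference of two such functions. If $\ell_0$ is constant, then $\Gamma=-\frac12\nabla\mathcal R^\top H^{-1}\nabla\mathcal V$.*

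Roughly, the sign is negative when worse rules have more variable losses.

**Proposition 2 (Ridge regression has a negative sign).** *Let $L$ be squared error. Let $(X,Y)$ be bounded, centred and elliptically symmetric, with nonsingular covariance and $\mathbb E[XY]\ne0$. Then $\Gamma<0$ for every $\lambda>0$ in each of these cases:*

*(a) $\ell_0$ is constant;*

*(b) $\operatorname{Cov}X=I$ and $\ell_0=L(\cdot,b)$, where $b\ne\beta_*$ and $\mathcal R(b)=\mathcal R(\beta_*)$.*

Both propositions are proved in App. G. Since $\Gamma$ is continuous in $b$, Thms. 1 and 3 apply to ridge regression tested against a tolerance or a linear baseline that it beats by a small fixed margin.

The positive sign also occurs. For ridge regression with $X\equiv1$ and labels $\pm1$ of mean in $(0,1)$, we have $\nabla\mathcal R<0<\nabla\mathcal V$, so $\Gamma>0$.

## 6 Conclusion and Future Work

An exact confidence interval for $k$-fold test error need not yield a test that is reliable when the null is true. For the learners studied here, the sign of an estimable correlation decides whether it does. When the sign is negative, one must exempt rare nulls or change the target.

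We have not treated learners whose test error has no linear term, such as unpenalized risk minimizers scored with their training loss. For unbalanced designs we have found the optimal confidence bound but not the optimal test. The finite-sample accuracy of the procedures in Sec. 4 has not been evaluated.

## Broader Impact

Users who rely on CV to screen out non-improving models should know that its guarantee is an average over good and bad fits. The failures can fall mostly on the bad fits that the screen is meant to catch.

## References

[1] M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111.

[2] S. Bates, T. Hastie and R. Tibshirani. Cross-validation: what does it estimate and how well does it do it? *JASA*, 2024.

[3] A. Bayle, L. Janson and L. Mackey. The relative instability of model comparison with cross-validation. arXiv:2508.04409.

[4] P. Bayle, A. Bayle, L. Janson and L. Mackey. Cross-validation confidence intervals for test error. *NeurIPS*, 2020.

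[5] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.

[6] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

[7] B. Fava. Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

[8] W. Fithian, D. Sun and J. Taylor. Optimal inference after model selection. arXiv:1410.2597.

[9] D. Kivaranovic and H. Leeb. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *JASA*, 2021.

[10] S. Liu, J. Markovic-Voronov and J. Taylor. Black-box selective inference via bootstrapping. arXiv:2203.14504.

[11] Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

[12] N. S. O'Connell and J. L. Speiser. A theory of cross-validation variance. arXiv:2611.14463.

[13] S. Panigrahi. Carving model-free inference. arXiv:1811.03142.

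[14] R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

[15] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[16] S. Wager. Cross-validation, risk estimation, and model selection. arXiv:1909.11696.

## A Proof of Thm. 1: Zero–one law for the size

Here and in App. C, the letter $C$ and all $O(\cdot)$ terms denote constants depending only on $M$ and $c$.

**Expansions.** Let $\bar V=\frac1k\sum_jV_n(Z_{B_j})$. By Jensen's inequality, $\mathbb E\,e^{\bar V/M}\le2$. Put $\psi_Q=\int\chi(z,\cdot)\,dQ(z)$. Each point lies in $k-1$ training sets, so for every $Q$,
$$|R_n(Q)-Q\ell-\hat P\psi_Q|\le\bar V/n,\qquad |\hat R_n-\hat P\ell-\hat P\psi-S|\le\bar V/n. \tag{A.1}$$
Here $S=\frac1{nm}\sum\tilde\chi(Z_i,Z_{i'})$, summed over ordered pairs in different folds. The kernel $\tilde\chi(z,z')=\chi(z,z')-\psi(z')$ is centred in each argument.

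**Controlling $S$.** Let $D$ be the union of a uniformly random subset of the folds, and set
$$f(z)=\frac1n\sum_{i'\notin D}\tilde\chi(z,Z_{i'}),\qquad T_D=\sum_{i\in D}f(Z_i).$$
Then $mS=4\,\mathbb E_DT_D$. Given $D$ and the points outside it, $f$ is centred and bounded by $2M$. For $|t|\le1/(2M)$, the conditional mean of $e^{tT_D}$ is therefore at most
$$e^{nt^2Pf^2}\le\int e^{nt^2f(z)^2}\,dP(z).$$
By Hoeffding's inequality for $f(z)$, the right side has expectation at most $2$ when $|t|\le1/C$. Jensen's inequality and $m\ge n/2$ now give $\mathbb E\,e^{n|S|/C}\le4$.

**Conditioning on the null.** Let $s^2=P\psi^2$, so that $c/M\le s\le M$. Write $\ell=-\Delta+r\psi+\xi$, where $r=\Gamma/s^2$ and $\xi$ is centred and orthogonal to $\psi$. Then $c/M^2\le|r|\le M^2/c$.

Choose $\epsilon=\epsilon(M,c)\in(0,1)$ with $(|1+r|+2)\epsilon\le|r|/2$. Put
$$a=\epsilon s^2/M^2,\qquad \delta=a\epsilon/10,\qquad E_n=n\Delta^2/(2s^2).$$
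We take $\Delta_0$ small enough and $n$ large enough for the following three estimates.

First, the event $\mathcal B=\{\bar V+n|S|>\delta n\Delta\}$ has probability at most $Ce^{-\delta n\Delta/C}\le Ce^{-2E_n}$.

Second, Cramér's theorem [6, Thm. 2.2.3] gives
$$\lim_n\tfrac1n\log\mathbb P(\hat P\psi\ge x)=-\sup_t\,(tx-\log Pe^{t\psi})=-\frac{x^2}{2s^2}+O(x^3)$$
for small $x>0$. Taking $x=(1+\delta)\Delta$ and using (A.1), we get $\mathbb P(H_0)\ge\frac12e^{-(1+3\delta)E_n}$.

Third, $\psi\pm a\xi$ has variance at most $s^2+a^2M^2=s^2(1+10\delta)$, and $(1+9\delta)^2/(1+10\delta)\ge1+8\delta$. By Bernstein's inequality, each of the events
$$\hat P\psi\ge(1+\epsilon)\Delta,\qquad \hat P(\psi\pm a\xi)\ge(1+9\delta)\Delta$$
has probability at most $e^{-(1+4\delta)E_n}$.

Given $H_0$, these events and $\mathcal B$ thus have vanishing probability. On the rest of $H_0$ we have $(1-\delta)\Delta\le\hat P\psi\le(1+\epsilon)\Delta$ and $|\hat P\xi|\le\epsilon\Delta$. By (A.1), $|\hat R_n-r\Delta|\le|r|\Delta/2$ there. So the test accepts if $r>0$, and it rejects for large $n$ if $r<0$. ∎

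## B Proof of Thm. 2: Limiting size of the CV test

We first record the local expansions for the general designs of Sec. 4. Let
$$G_n=\sqrt n\,\hat Pg_n,\qquad W_n=\sqrt n\,\hat P\psi_n,\qquad \zeta_n=\frac1{\sqrt n}\sum_i(w_i-1)\psi_n(Z_i).$$
Let $\zeta\sim\mathcal N(0,v)$ be independent of $(G,W)$. For $k$-fold CV, $\zeta_n=0$.

**Lemma 1 (Local expansions).** *Under Assumption 2, let $Q_n$ be the local perturbation with constants $a,b$, and let $L_n=dQ_n^{\otimes n}/dP_n^{\otimes n}$.*

*(i) Under $P_n$, the sequence $L_n$ is UI and $(G_n,W_n,\zeta_n,L_n)$ converges in law to $(G,W,\zeta,L)$, where $L=e^{aG+bW}/\mathbb E\,e^{aG+bW}$.*

*(ii) Under both $P_n$ and $Q_n$,*
$$\sqrt n\,R_n(Q_n)/\sigma_n=\theta+a+b\rho+\tau(W_n+\zeta_n)+o_p(1).$$

*(iii) $Q_n^{\otimes n}$ is contiguous to $P_n^{\otimes n}$. Under $Q_n$, the vector $(G_n-a-b\rho,\;W_n-a\rho-b,\;\zeta_n)$ converges in law to $(G,W,\zeta)$.*

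*Proof.* The weights lie in $[0,2]$ and average $1$, so $\zeta_n$ is uncorrelated with $G_n$ and $W_n$. Uniform integrability gives Lindeberg's condition, and hence the joint normal limit. It also gives $s_n-ag_n-b\psi_n\to0$ in $L^2(P_n)$. Since $|s_n|\le2n^{1/4}$,
$$\log L_n=\sqrt n\,\hat Ps_n-\tfrac12(1+o(1))\hat Ps_n^2 .$$
The weak law for UI arrays gives the limit $L$. As $\mathbb E L_n=\mathbb E L=1$, the sequence $L_n$ is UI, and contiguity follows. Weighting the normal law by $L$ shifts its mean as stated in (iii), which is Le Cam's third lemma [15, Ex. 6.7].

For (ii), note that $\sqrt n(R_n(Q_n)-R_n)/\sigma_n$ is the average over $j$ of $P_n[s_nh_n'(\cdot,Z_{B_j})]/\sigma_n$. This is within $\epsilon_n(P_ns_n^2)^{1/2}$, in $L^2$, of $P_n[s_ng_n]\to a+b\rho$. Now add condition 3, averaged over $j$. ∎

We also use a monotonicity property of the normal pair:
$$w\mapsto\mathbb P(G<-c\mid W\ge w)\ \text{ is nonincreasing if }\rho\ge0\text{ and nondecreasing if }\rho\le0. \tag{B.1}$$
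This holds because $\mathbb P(G<-c\mid W=w)$ is monotone in the same direction. The limit as $w\to-\infty$ is $\Phi(-c)$.

By [4, Thms. 2 and 3], either hypothesis of Thm. 2 gives $\sqrt n(\hat R_n-R_n)/\sigma_n=G_n+o_p(1)$. Lemma 1 with $a=b=0$ then gives both limits.

Put $w=-\theta/\tau$. The limiting size is at most $\mathbb P(G<-q_{1-\alpha}\mid W\ge w)$, which is at most $\alpha$ for $\rho\ge0$ by (B.1). For $\rho<0$, write
$$G+\theta+\tau W=\rho w+(\rho+\tau)(W-w)+(G-\rho W).$$
Given $W\ge w$, the last two terms are tight as $w\to\infty$, while the first tends to $-\infty$. ∎

## C Proof of Thm. 3: No power at fixed alternatives

**A path of distributions.** Let $\|\cdot\|$ be the supremum norm and put $\mathcal T(u)=e^u/Pe^u$. The derivative of $\mathcal T$ at $u$ in direction $f$ is $\mathcal T(u)(f-P[\mathcal T(u)f])$. Hence, whenever $\|u\|,\|u'\|\le t\le1$,
$$\|\mathcal T(u)-\mathcal T(u')-(u-u')+P(u-u')\|\le Ct\|u-u'\|. \tag{C.1}$$

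Identify a bounded density $p$ with the distribution $p\,dP$. Then $\|\psi_p\|\le M$ and $\|\psi_p-\psi_{p'}\|\le M\|p-p'\|$. So there is $\lambda_1=\lambda_1(M,c)\le1/(4M)$ such that $p\mapsto\mathcal T(-\lambda\psi_p)$ is a $\frac12$-contraction for all $\lambda\in[0,\lambda_1]$.

Let $p_\lambda$ be its fixed point, and write $\psi_\lambda=\psi_{p_\lambda}$. Then $p_0=1$ and $\|p_\lambda-p_{\lambda'}\|\le C|\lambda-\lambda'|$. It follows that
$$\lambda\psi_\lambda-\lambda'\psi_{\lambda'}=(\lambda-\lambda')(\psi+O(\lambda_1)),$$
and (C.1) gives $p_\lambda-p_{\lambda'}=-(\lambda-\lambda')(\psi+O(\lambda_1))$.

Let $y(\lambda)=P[\ell p_\lambda]$, so that $y(0)=-\Delta$. After decreasing $\lambda_1$, we have for $\lambda>\lambda'$
$$y(\lambda)-y(\lambda')=(\lambda-\lambda')(-\Gamma+O(\lambda_1))\ge\tfrac c2(\lambda-\lambda').$$
We may assume $\Delta<c\lambda_1/2$, since otherwise the theorem is trivial with $C=2/(c\lambda_1)$. Then $y$ vanishes at some $\lambda_0\in(0,2\Delta/c]$, and it has a Lipschitz inverse $\lambda(y)$ near $0$.

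Fix $\delta\in(0,1/2)$. Choose $y_0>0$ so that $|\lambda(y)/\lambda_0-1|\le\delta$ for $|y|\le y_0$. Let $Q_y$ have density $p_{\lambda(y)}$.

**Mixing the nulls.** Define the random function $f(y)=y+\hat P\psi_{\lambda(y)}$. By the fixed-point equation, the likelihood ratio of $Q_y^{\otimes n}$ to $P^{\otimes n}$ is a deterministic positive multiple of $e^{-n\lambda(y)f(y)}$. Size control at $Q_y$ thus reads
$$\mathbb E_P\big[(\phi_n-\alpha)\mathbf 1\{R_n(Q_y)\ge0\}e^{-n\lambda(y)f(y)}\big]\le0 .$$
Integrating over $y$ gives $\mathbb E_P[\phi_nK]\le\alpha\,\mathbb E_PK$, where
$$K=n\lambda_0\int_{-y_0}^{y_0}\mathbf 1\{R_n(Q_y)\ge0\}\,e^{-n\lambda(y)f(y)}\,dy .$$
By (A.1), the indicator lies between $\mathbf 1\{nf(y)\ge\bar V\}$ and $\mathbf 1\{nf(y)\ge-\bar V\}$.

**The mixture is close to $P^{\otimes n}$.** Let $T=\int|\hat P\chi(z,\cdot)|\,dP(z)$. Since
$$f(y)-y=\int\hat P\chi(z,\cdot)\,p_{\lambda(y)}(z)\,dP(z),$$
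the function $f(y)-y$ is bounded by $CT$ and is $CT$-Lipschitz. Let $\mathcal G=\{CT\le\min(\delta,y_0/2)\}$. Jensen's and Hoeffding's inequalities give $\mathbb E\,T^6=O(n^{-3})$, so $\mathbb P(\mathcal G^c)=o(n^{-2})$.

On $\mathcal G$, the slope of $f$ lies in $[1-\delta,1+\delta]$, and its range contains $[0,y_0/2]$. Substituting $x=nf(y)$ gives
$$K\le\frac{\lambda_0}{1-\delta}\left(\int_{-\bar V}^0e^{2\lambda_0|x|}\,dx+\int_0^\infty e^{-(1-\delta)\lambda_0x}\,dx\right)\le\frac{e^{2\lambda_0\bar V}}{(1-\delta)^2}$$
and
$$K\ge\frac{\lambda_0}{1+\delta}\int_{\bar V}^{ny_0/2}e^{-(1+\delta)\lambda_0x}\,dx\ge\frac{e^{-2\lambda_0\bar V}-e^{-n\lambda_0y_0/2}}{(1+\delta)^2}.$$
The lower bound is trivial when $\bar V>ny_0/2$.

On the whole sample space, $K\le2y_0n\lambda_0e^{2\lambda_0\bar V}$. Since $4\lambda_0\le1/M$, the Cauchy–Schwarz inequality gives $\mathbb E[K\mathbf 1_{\mathcal G^c}]\to0$.

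**Conclusion.** These bounds yield
$$\mathbb E\big[\phi_ne^{-2\lambda_0\bar V}\big]\le\alpha\Big(\frac{1+\delta}{1-\delta}\Big)^2\,\mathbb E\,e^{2\lambda_0\bar V}+o(1).$$
By Jensen's inequality, $\mathbb E\bar V\le M$ and $\mathbb E\,e^{2\lambda_0\bar V}\le2^{2\lambda_0M}\le1+2\lambda_0M$. The left side is at least $\mathbb E\phi_n-2\lambda_0M$. Letting $n\to\infty$ and then $\delta\to0$ gives
$$\limsup_n\mathbb E_P\phi_n\le\alpha+4M\lambda_0\le\alpha+8M\Delta/c.\qquad∎$$

## D Proof of Thm. 4: No power at local alternatives

Both claims follow from one lemma.

**Lemma 2 (Sweeping by half-lines).** *Let $X$ be a real random variable and $\phi$ a random variable in $[0,1]$. Let $I$ be an interval and $b:I\to(-\infty,0]$ a continuous function. If*
$$\mathbb E\big[(\phi-\alpha)\mathbf 1\{X\ge w\}e^{b(w)X}\big]\le0\quad\text{for all }w\in I,$$
*then $\mathbb E[\phi\mathbf 1\{X\in I\}]\le\alpha$.*

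*Proof.* By monotone convergence we may take $I$ compact. Fix $\delta>0$. Choose a grid $u_1<\dots<u_r$ in $I$ that contains both endpoints and whose mesh times $\max_I|b|$ is at most $\delta$. Put
$$K(x)=\sum_{i=1}^r\nu_i\mathbf 1\{x\ge u_i\}e^{b(u_i)x},$$
choosing $\nu_1,\nu_2,\dots$ in turn so that $K(u_i)=1$.

By induction, the sum of the first $i$ terms equals $1$ at $u_i$ and is nonincreasing afterwards, so $\nu_{i+1}\ge0$. Hence $0\le K\le1$ on $\mathbb R$. Between grid points each term shrinks by a factor no smaller than $e^{-\delta}$, so $K\ge e^{-\delta}$ on $I$. Summing the hypotheses with weights $\nu_i$ gives
$$e^{-\delta}\,\mathbb E[\phi\mathbf 1\{X\in I\}]\le\mathbb E[\phi K(X)]\le\alpha\,\mathbb EK(X)\le\alpha .$$
Let $\delta\to0$. ∎

**The asymptotic claim.** Pass to a subsequence that attains the limit superior and along which $(\phi_n,W_n)$ converges in law to some $(\phi,W)$ under $P_n$. The limit superior is at most $\mathbb E[\phi\mathbf 1\{\theta+\tau W\le0\}]$.

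For $w$ with $\theta+\tau w\le0$, take the local perturbation with $a=0$ and $b=b(w)=-(\theta+\tau w)/\rho\le0$. By Lemma 1, its null event is $\{W_n+o_p(1)\ge w\}$, and the null probability tends to $\Phi(b(w)-w)$. This limit exceeds $\pi$ exactly when $\theta+(\tau+\rho)w>\rho q_{1-\pi}$.

Let $I$ be the interval of those $w$ that satisfy both inequalities. For $w\in I$, size control and the uniform integrability of $L_n$ give the hypothesis of Lemma 2 with $X=W$. So $\mathbb E[\phi\mathbf 1\{W\in I\}]\le\alpha$. The rest of the event $\{\theta+\tau W\le0\}$ contributes at most $\mathbb P(\theta+(\tau+\rho)W\le\rho q_{1-\pi})$.

**Example 1.** Fix $\mu$. For $w\le2\mu$, the distribution with mean $w/2$ has null event $\{\bar Y\ge w\}$. Its likelihood ratio to the distribution with mean $\mu$ is proportional to $e^{n(w/2-\mu)\bar Y}$. Apply Lemma 2 with $X=\bar Y$ and $I=(-\infty,2\mu]$. ∎

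## E Proof of Thm. 5: Efficiency bound for conditional validity

Fix $x'>x$. Take the local perturbation with $(a,b)=t(v,\rho)$, where $t=x'/(v+\rho^2)$. Then $a+b\rho=x'$.

Put $U=W+\zeta$ and $F=vG-\rho\zeta$. These are uncorrelated, hence independent. Also $aG+bW=tF+t\rho U$ and $\operatorname{Var}(tF)=x'^2\eta$. So $L$ is the product of $\Lambda=e^{tF-x'^2\eta/2}$ and a positive function of $U$.

Let $\phi_n=\mathbf 1\{\hat R_n^+<R_n(Q_n)\}$. Let $\phi$ be any subsequential limit of $\phi_n$ under $P_n$, taken jointly with the variables of Lemma 1. For a bounded open interval $I$, apply conditional validity with $I_n=\sigma_n(\theta+x'+\tau I)/\sqrt n$. This gives
$$\mathbb E[(\phi-\alpha)L\,\mathbf 1\{U\in I\}]\le0 .$$
As $I$ is arbitrary, $\mathbb E[(\phi-\alpha)\Lambda\mid U]\le0$ almost surely, and so $\mathbb E[\phi\Lambda]\le\alpha$. The Neyman–Pearson lemma for a normal shift of size $x'\sqrt\eta$ gives $\mathbb E\phi\le\Phi(x'\sqrt\eta-q_{1-\alpha})$.

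By Lemma 1(ii), $R_n(Q_n)>R_n+x\sigma_n/\sqrt n$ with probability tending to $1$. Therefore
$$\limsup_n\mathbb P_{P_n}\big(\hat R_n^+<R_n+x\sigma_n/\sqrt n\big)\le\Phi(x'\sqrt\eta-q_{1-\alpha}).$$
Let $x'\downarrow x$. ∎

## F Proof of Thm. 6: Procedures attaining the bounds

**Expanding the refits.** For a training set $B$, put $c_i=k\mathbf 1\{i\notin B\}-1$ and
$$D(B)=\frac1{\sqrt n}\sum_ic_i\,g_n(Z_i),\qquad \zeta(B)=-\frac1{(k-1)\sqrt n}\sum_ic_i\,\psi_n(Z_i).$$
The average of $\zeta(B_j)$ over the design is $\zeta_n$.

In the fresh partition, let $e_i$ be the value of $h_n'/\sigma_n$ at the held-out point $Z_i$, minus $g_n(Z_i)$. Let $p_i$ be the fraction of the fold of $i$ that lies outside $B$. Then
$$\frac{\sqrt n}{\sigma_n}d(B)=\frac1{\sqrt n}\sum_i(c_i+1-kp_i)\,(g_n(Z_i)+e_i).$$
The partition is random, so $\mathbb E(1-kp_i)^2=O(1/n)$. Within a fold, the $e_i$ are independent and centred given its training set, and $\mathbb Ee_i^2=\epsilon_n^2$. As $k$ is fixed, the display equals $D(B)+o(1)$ in $L^2$, uniformly in $B$.

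By the same argument, $\sqrt n/\sigma_n$ times the validation error of $B$ equals $\sqrt nR(B)/\sigma_n+G_n+D(B)+o(1)$. Subtracting and using condition 3, we obtain, in $L^2$ and uniformly in $B$,
$$\frac{\sqrt n}{\sigma_n}A(B)=\theta+G_n+\tau W_n+\tau\zeta(B)+o(1). \tag{F.1}$$

**Consistency.** We have $\frac1n\sum_i(\tilde\ell_i/\sigma_n-g_n(Z_i))^2\to0$ in $L^1$ and $\hat Pg_n^2\to1$ in probability. Hence $\hat\sigma_n/\sigma_n\to1$.

Given the data, the pairs $(D(S_l),\zeta(S_l))$ are i.i.d. and centred. By the variance formula for sampling without replacement, their conditional variances tend to $k-1$ and $1/(k-1)$, and their conditional covariance tends to $-\rho$.

Unconditionally, each coordinate is asymptotically normal and has exactly the limiting second moment. So the squares and products are UI. For any such variable $X$ and any level $t>0$, truncation gives
$$\mathbb E\Big|\frac1N\sum_lX_l-\mathbb E[X\mid Z_{1:n}]\Big|\le\frac t{\sqrt N}+2\,\mathbb E\big[|X|\mathbf 1\{|X|>t\}\big].$$
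The sample moments therefore converge. With (F.1), this yields
$$\hat\rho=\rho+o_p(1),\qquad \frac{\hat A-\bar A}{\hat s\sqrt{k-1}}=\zeta_n+o_p(1).$$
By contiguity, these statements also hold under every local perturbation.

**Part (a).** The conditional law of $G$ given $W\ge q_{1-\pi}$ is weakly continuous in $\rho$ and has a unique $\alpha$-quantile. So $c_\pi$ is continuous.

Under a local perturbation, $\sqrt n(\hat R_n-R_n(Q_n))/\sigma_n=G_n-a-b\rho+o_p(1)$. Rejecting a true null requires this quantity to be below $-c_\pi(\rho)+o_p(1)$. If the null probability tends to $\Phi(-w)>\pi$, Lemma 1 bounds the limiting size by $\mathbb P(G<-c_\pi(\rho)\mid W\ge w)$. Since $w<q_{1-\pi}$, this is at most $\alpha$ by (B.1), for either sign of $\rho$. The limiting rejection probability follows as in App. B.

For $\rho<0$ and $q=q_{1-\pi}\ge0$, write $-G=|\rho|q+|\rho|(W-q)-(G-\rho W)$. Log-concavity of $\Phi$ gives $\mathbb P(W-q>u\mid W\ge q)\le2\Phi(-u)$ for $u\ge0$. Hence
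$$\mathbb P(-G>|\rho|q+2u\mid W\ge q)\le3\Phi(-u).$$
Taking $u=q_{1-\alpha/3}$ gives the bound on $c_\pi(\rho)$.

**Part (b).** By (F.1) and Lemma 1(ii), under any local perturbation,
$$\frac{\sqrt n}{\sigma_n}\big(\hat R_n^+-R_n(Q_n)\big)=(G_n-a-b\rho)-\frac\rho v\zeta_n+\frac{q_{1-\alpha}}{\sqrt\eta}+o_p(1).$$
The random part converges in law to $F/v\sim\mathcal N(0,1/\eta)$, with $F$ as in App. E. Jointly, $\sqrt nR_n(Q_n)/\sigma_n$ converges to a constant plus $\tau U$, which is independent of $F$.

The limit law is continuous, so the convergence is uniform over rectangles. The conditional coverage therefore tends to $1-\alpha$. Taking $a=b=0$ gives equality in Thm. 5. ∎

## G Proofs of Props. 1 and 2: Examples

**Proposition 1.** Let $\xi$ and $\Xi$ be the centred training averages of $\nabla L(Z_i,\beta_*)$ and $\nabla^2L(Z_i,\beta_*)$. Strong convexity gives $\|\hat\beta-\beta_*\|\le\|\xi\|/(2\lambda)$, which is bounded. Expanding the first-order condition gives, with deterministic constants,
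$$\hat\beta-\beta_*=-H^{-1}\xi+O(\|\xi\|^2+\|\Xi\|^2).$$
A second expansion gives the decomposition in Assumption 1 with
$$\ell=L(\cdot,\beta_*)-\ell_0,\qquad \chi(z,z')=-\nabla L(z,\beta_*)^\top H^{-1}\big(\nabla L(z',\beta_*)-\nabla\mathcal R\big),$$
and with $V_n$ a constant multiple of $n(\|\xi\|^2+\|\Xi\|^2)$. Hoeffding's inequality for each entry, together with $m\ge n/2$, gives $\mathbb E\,e^{V_n/M}\le2$ for large $M$. The assumption is preserved under differences after enlarging $M$. The formula for $\Gamma$ follows from $\operatorname{Cov}(L,\nabla L)=\frac12\nabla\mathcal V$. ∎

**Proposition 2.** Let $\Sigma=\operatorname{Cov}X$, $e=Y-X^\top\beta_*$ and $u=X^\top(\Sigma+\lambda I)^{-1}\mathbb E[Xe]$. Then $\psi=-2(eu-\mathbb E[eu])$. Since $\mathbb E[Xe]=\lambda\beta_*\ne0$, we have $\mathbb E[eu]>0$.

The fourth moments of a centred elliptical law are a common multiple $\kappa>0$ of the Gaussian ones. So, for every linear form $f$ in $(X,Y)$,
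$$\operatorname{Cov}(f^2,eu)=(\kappa-1)\,\mathbb E[f^2]\,\mathbb E[eu]+2\kappa\,\mathbb E[fe]\,\mathbb E[fu].$$

In case (a), $\Gamma=-2(3\kappa-1)\mathbb E[e^2]\mathbb E[eu]$. Here $3\kappa-1=\operatorname{Var}(e^2)/(\mathbb Ee^2)^2>0$, because a coordinate of a nondegenerate spherical vector in dimension at least two cannot have constant modulus.

In case (b), take $f=Y-X^\top b$, so that $\mathbb Ef^2=\mathbb Ee^2$. Then
$$\Gamma=-4\kappa\big(\mathbb E[e^2]\,\mathbb E[eu]-\mathbb E[fe]\,\mathbb E[fu]\big).$$
Let $\beta_0=\mathbb E[XY]$. Equal risks give $\|\beta_0-b\|=\|\beta_0-\beta_*\|$, and $u=X^\top(\beta_0-\beta_*)/(1+\lambda)$. By the Cauchy–Schwarz inequality, $|\mathbb E[fu]|\le\mathbb E[eu]$. Since $f\ne\pm e$, we also have $|\mathbb E[fe]|<\mathbb Ee^2$. Hence $\Gamma<0$. ∎
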